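\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Geodesic Kernels on Curved Manifolds: The Cut Locus Is the Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a geodesic exponential kernel $\exp(-\lambda d^q)$, $1\le q<2$, is positive definite for some bandwidth. On a complete noncompact Riemannian manifold of bounded geometry this happens if and only if there is no cut locus, and then every sufficiently large $\lambda$ works. The same holds for Mat\'ern kernels of smoothness at least $1/2$. On positive definite matrices of order $m\ge3$ with the affine-invariant metric, where no valid bandwidth was known, the Laplacian kernel is positive definite for $\lambda\ge m^2/4$, and the order $m^2$ is optimal. Finally, we show that positive definiteness of the Laplacian kernel at \emph{all} bandwidths places no local restriction on curvature: every germ of a Riemannian metric occurs in a complete manifold with this property.
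\end{abstract}

\section{Introduction}

Covariance descriptors, diffusion tensors, parametric distributions and shapes are naturally points of a curved Riemannian manifold, whose geodesic distance $d$ expresses what the model regards as similar. The most direct way to use kernel methods on such data is to evaluate a Euclidean kernel profile at that distance:
\begin{equation}\label{eq:kernel}
k_\lambda(x,y)=\varphi\big(\lambda\, d(x,y)\big),\qquad \lambda>0 .
\end{equation}
The \emph{exponential} profiles $\varphi(r)=\exp(-r^q)$ include the Gaussian ($q=2$) and the Laplacian ($q=1$). Spatial statistics favours the \emph{Mat\'ern} profiles
\begin{equation}\label{eq:matern}
\varphi(r)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t-r^2/4t}\,dt,\qquad \nu>0,
\end{equation}
where $\nu=1/2$ gives the Laplacian again. In either case the construction is usable only if $k_\lambda$ is positive definite (PD).

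Feragen, Lauze and Hauberg~\cite{FLH} asked when $k_\lambda$ is PD for \emph{every} $\lambda$. They showed that the Gaussian kernel then forces the manifold to be Euclidean, while the Laplacian kernel requires a conditionally negative definite (CND) distance, which many data manifolds lack. A learning method, however, only needs a range of valid bandwidths~\cite{FH}. Even for $3\times3$ positive definite matrices with the affine-invariant metric, it was open whether a single one exists~\cite{ZLi}. We prove the following results, collected in Table~\ref{tab:overview}.
\begin{itemize}
\item On a noncompact manifold of bounded geometry, the exponential kernels with $1\le q<2$ and the Mat\'ern kernels with $\nu\ge1/2$ are PD for some $\lambda$ if and only if the manifold has no cut locus. They are then PD for all large $\lambda$ (Theorem~\ref{thm:main}). A similar dichotomy holds for data confined to a compact set (Theorem~\ref{thm:subset}).
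\item On positive definite $m\times m$ matrices there are explicit valid bandwidths, and the critical $\lambda$ of the Laplacian kernel has order exactly $m^2$ (Theorem~\ref{thm:spd}).
\item Near any of its points, every Riemannian manifold is isometric to part of a complete manifold whose Laplacian kernel is PD for all $\lambda$ (Theorem~\ref{thm:germ}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\textbf{Kernel} & \textbf{No cut locus} & \textbf{Cut locus present}\\ \hline
Laplacian ($q=1$) & all large $\lambda$ & no $\lambda$\\
Exponential ($1<q<2$) & all large $\lambda$ & no $\lambda$\\
Mat\'ern ($\nu\ge 1/2$) & all large $\lambda$ & no $\lambda$\\
Mat\'ern ($\nu<1/2$) & all large $\lambda$ & not treated here
\end{tabular}
\caption{Bandwidths at which the kernel \eqref{eq:kernel} is PD on a noncompact manifold of bounded geometry.}
\label{tab:overview}
\end{table}

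For these kernels, then, curvature affects which bandwidths are valid, but whether any is valid depends only on whether geodesics remain shortest paths.

{\bf Plan of the paper.} Sec.~\ref{sec:main} states the theorems and Sec.~\ref{sec:proofs} proves them. Sec.~\ref{sec:related} applies them to common data manifolds and compares them with earlier work. Sec.~\ref{sec:example} works out the case of diffusion tensors, and Sec.~\ref{sec:discussion} concludes.

\section{Main results and their consequences}\label{sec:main}

Manifolds are smooth, connected, complete, without boundary, and of dimension $n\ge2$. A kernel is \emph{PD} if all its Gram matrices are positive semidefinite, and \emph{strictly PD} if those of distinct points are also nonsingular. The distance is \emph{CND} if $\sum c_ic_jd(x_i,x_j)\le0$ whenever $\sum c_i=0$. By Schoenberg's theorem~\cite{Sch}, this holds exactly when $e^{-\lambda d}$ is PD for all $\lambda>0$.

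The \emph{cut locus} of $x$ consists of the points at which geodesics from $x$ stop being shortest paths. We say that $M$ has \emph{no cut locus} if this set is empty for every $x$. Equivalently, $M$ is simply connected and has no conjugate points. Every simply connected manifold of nonpositive curvature is an example. We say that $M$ has \emph{bounded geometry} if its curvature tensor and each covariant derivative of that tensor are bounded. This is automatic for homogeneous manifolds and for covers of compact manifolds.

A \emph{profile} will mean either an exponential profile with $1\le q<2$ or a Mat\'ern profile. Its \emph{order} is $s=(n+q)/2$ in the first case and $s=n/2+\nu$ in the second. Thus $s\ge(n+1)/2$, except for Mat\'ern profiles with $\nu<1/2$.

\subsection{Main results}

The first theorem says that {\bf a valid bandwidth exists exactly when there is no cut locus}.

\begin{thm}\label{thm:main}
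Let $M$ be a noncompact manifold of bounded geometry, and let $\varphi$ be a profile of order $s\ge(n+1)/2$. The following are equivalent:
\begin{itemize}
\item[a)] $k_\lambda$ is PD for some $\lambda>0$;
\item[b)] $k_\lambda$ is strictly PD for all sufficiently large $\lambda$;
\item[c)] $M$ has no cut locus.
\end{itemize}
The implication c)$\Rightarrow$b) holds for every profile, and a)$\Rightarrow$c) holds without bounded geometry.
\end{thm}

On a fixed finite sample the Gram matrix tends to the identity as $\lambda\to\infty$. The content of b) is that one threshold serves all samples, however dense and however spread out.

Many data manifolds are compact and therefore have a cut locus. On these, {\bf what matters is whether the data reach it}.

\begin{thm}\label{thm:subset}
Let $X$ be a subset of a manifold $M$, and let $\varphi$ be a profile of order $s$.
\begin{itemize}
\item[i)] If $X$ is compact and no point of $X$ lies in the cut locus of another, then $k_\lambda$ is strictly PD on $X$ for all sufficiently large $\lambda$.
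\item[ii)] Suppose that $s\ge(n+1)/2$ and that $M$ is not homeomorphic to a sphere. If an interior point of $X$ lies in the cut locus of a point of $X$, then $k_\lambda$ is not PD on $X$ for any $\lambda>0$.
\end{itemize}
\end{thm}

Feragen and Hauberg~\cite{FH} asked for the probability that the Gram matrix of a random sample is PD. Let the sample be drawn independently from a distribution with support $X$. In case i), for large $\lambda$, this probability is one at every sample size. In case ii), for every $\lambda$, it tends to zero exponentially in the sample size. Indeed, some finite configuration has a negative eigenvalue, and it suffices that the sample visit a small neighbourhood of each of its points.

Next, let $Sym_m^+\subset Herm_m^+$ be the real and complex positive definite matrices of order $m$, with the affine-invariant distance $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$. On these spaces a kernel that is PD stays PD when $\lambda$ increases (see~\cite{ZLi} and Sec.~\ref{sec:spd} for the Mat\'ern family). Let $\lambda_m^\R\le\lambda_m^\C$ be the infima of the valid $\lambda$ for the Laplacian kernel. {\bf These critical values grow like the dimension of the manifold.}

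\begin{thm}\label{thm:spd}
\begin{itemize}
\item[i)] The Mat\'ern kernel of smoothness $\nu$ is PD on $Herm_m^+$ and $Sym_m^+$ whenever
\[
\lambda^2\ge \frac{m(m^2-1)}{12}+\frac{(m^2+2\nu)^2}{32}.
\]
\item[ii)] $\lambda_m^\C\le m^2/4$ for all $m\ge3$, and $\lambda_3^\C\le\sqrt2$.
\item[iii)] As $m\to\infty$,
\[
\lambda_m^\C=(1+o(1))\frac{m^2}{2\sqrt2\,\pi},\qquad \lambda_m^\R\ge(1-o(1))\frac{m^2}{16\pi}.
\]
\end{itemize}
\end{thm}

Finally we return to validity at all bandwidths. For the Gaussian kernel it forces the curvature to vanish~\cite{FLH}. {\bf For the Laplacian kernel it implies no local condition at all.}

\begin{thm}\label{thm:germ}
Let $p$ be a point of an $n$-dimensional Riemannian manifold. Some neighbourhood of $p$ is isometric to an open subset of a complete manifold $M'$ on which $e^{-\lambda d}$ is PD for every $\lambda>0$. One can take $M'$ diffeomorphic to $\R^n$, with constant curvature $-1$ outside a compact set.
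\end{thm}

\section{Proofs of main results}\label{sec:proofs}

The first two subsections prepare the analytic and the geometric estimates. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Kernels}

Write $\jb\xi=(1+|\xi|^2)^{1/2}$, and let $B_r$ be the closed ball of radius $r$ about $0\in\R^n$. Every profile satisfies $\varphi'<0$ on $(0,\infty)$ and
\begin{equation}\label{eq:decay}
|\varphi^{(j)}(r)|\le C_je^{-r/2}\qquad(r\ge1,\ j\ge0).
\end{equation}
Moreover $\varphi(|z|)=\int_{\R^n}e^{iz\cdot\xi}\sigma(\xi)\,d\xi$, where
\begin{equation}\label{eq:symbol}
\sigma(\xi)\ge c\jb\xi^{-2s},\qquad|\partial^\alpha\sigma(\xi)|\le C_\alpha\jb\xi^{-2s-|\alpha|}.
\end{equation}
For a Mat\'ern profile, $\sigma$ is a multiple of $\jb\xi^{-2s}$. For an exponential profile, $\sigma=f_n(|\xi|)$ is the density of the isotropic $q$-stable law. It is continuous and positive, and $r^{n+q}f_n(r)$ has a positive limit at infinity~\cite{BG}. The derivative bounds follow by iterating $\partial_j[f_n(|\xi|)]=-2\pi\xi_jf_{n+2}(|\xi|)$.

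For a symmetric positive definite matrix $A$, a change of variables gives
\begin{equation}\label{eq:amp}
\varphi(\lambda|Az|)=\int e^{i\lambda z\cdot\xi}\sigma_A(\xi)\,d\xi,\qquad \sigma_A(\xi)=\frac{\sigma(A^{-1}\xi)}{\det A}.
\end{equation}
By \eqref{eq:symbol}, the functions $\sigma_A$ and $\nabla_\xi\sigma_A$ and all their derivatives in $A$ are $O(\jb\xi^{-2s})$, uniformly for $A$ near the identity.

\emph{Measures} will be real, signed, finite and compactly supported. We write $K(\mu,\mu')=\iint K\,d\mu\,d\mu'$. A continuous symmetric kernel $K$ is PD on $X$ if and only if $K(\mu,\mu)\ge0$ for all measures supported in $X$. For a measure on $\R^n$, put
\[
\hat\mu(\xi)=\int e^{-ix\cdot\xi}d\mu(x),\qquad\|\mu\|_\lambda^2=\int\jb\xi^{-2s}|\hat\mu(\lambda\xi)|^2d\xi .
\]
This is finite because $2s>n$, and $\|\cdot\|_1$ is the norm of the Sobolev space $H^{-s}$. Fix an integer $N>2s+2n$.

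\begin{lem}\label{lem:amp}
Let $\lambda\ge1$. The following hold with $C$ depending only on $n$, $s$ and $N$.
\begin{itemize}
\item[i)] Let $K(x,y)=\int e^{i\lambda(x-y)\cdot\xi}\,p(x,y,\xi)\,d\xi$. Suppose that the amplitude $p$ is supported in $x,y\in B_{10}$, and that $|\partial_{x,y}^\alpha p|\le S\jb\xi^{-2s}$ for $|\alpha|\le N$. Then $|K(\mu,\mu')|\le CS\|\mu\|_\lambda\|\mu'\|_\lambda$.
\item[ii)] If $K\in C^N$ is supported in $B_{10}\times B_{10}$, then $|K(\mu,\mu')|\le C\lambda^n\|K\|_{C^N}\|\mu\|_\lambda\|\mu'\|_\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
i) Fourier inversion gives $p=\iint e^{i(a\cdot x+b\cdot y)}\tilde p(a,b,\xi)\,da\,db$ with $|\tilde p|\le CS\jb\xi^{-2s}\jb{(a,b)}^{-N}$. Hence
\[
|K(\mu,\mu')|\le CS\iint\jb{(a,b)}^{-N}\int\jb\xi^{-2s}|\hat\mu(\lambda\xi+a)|\,|\hat\mu'(\lambda\xi-b)|\,d\xi\,da\,db .
\]
Since $\jb\xi^{-s}\le C\jb a^s\jb{\xi\pm a/\lambda}^{-s}$, the Cauchy--Schwarz inequality bounds the inner integral by $C\jb a^s\jb b^s\|\mu\|_\lambda\|\mu'\|_\lambda$. The remaining integral converges by the choice of $N$.

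ii) The function $\jb a^s\jb b^s\hat K(a,b)$ has $L^2$ norm at most $C\|K\|_{C^N}$. So $|K(\mu,\mu')|\le C\|K\|_{C^N}\|\mu\|_1\|\mu'\|_1$ by Cauchy--Schwarz. Finally, $\|\mu\|_1^2\le\lambda^n\|\mu\|_\lambda^2$.
\end{proof}

\subsection{Curvature}

Curvature enters through the growth of the derivatives of $d^2$. Identify tangent spaces with $\R^n$ by orthonormal frames, and put $D_{p,p'}(x,y)=d(\exp_px,\exp_{p'}y)^2$.

\begin{defn}
A set $X\subset M$ is \emph{tame} if there is an $r_0>0$, less than the injectivity radius at every point of $X$, such that:
\begin{itemize}
\item[(T1)] for $p,p'\in X$, the function $D_{p,p'}$ is smooth on $B_{r_0}\times B_{r_0}$, and $\|D_{p,p'}\|_{C^j}\le C_je^{C_jd(p,p')}$ for every $j$, with $C_j$ independent of $p,p'$;
\item[(T2)] for every $\delta>0$ there is a $C$ such that a $\delta$-separated subset of $X$ has at most $Ce^{Cr}$ points in any ball of radius $r$.
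\end{itemize}
\end{defn}

\begin{lem}\label{lem:tame}
A set as in Theorem~\ref{thm:subset}\,i) is tame. So is a manifold of bounded geometry with no cut locus.
\end{lem}

\begin{proof}
In the first case $d^2$ is smooth on a neighbourhood of the compact set $X\times X$, and both conditions follow.

In the second case, (T2) follows from Bishop--Gromov volume comparison. In normal charts of a fixed small radius, the metric, its inverse and the transition maps have uniformly bounded derivatives of each order~\cite{Eich}. We take all derivatives in these charts.

The map $\mathcal E(x,v)=(x,\exp_xv)$ is a diffeomorphism $TM\to M\times M$, and $d^2=|v|^2\circ\mathcal E^{-1}$. If $|v|=r$, we obtain $\exp_xv$ by dividing $v$ by an integer $l=O(1+r)$ and applying the time-one geodesic flow $l$ times to the resulting short vector. By the chain rule, each application multiplies a $C^j$ bound by at most a constant. So the derivatives of $\mathcal E$ up to order $j$ are at most $C_je^{C_jr}$. The derivatives of $\mathcal E^{-1}$ are polynomials in these and in the entries of $(D\mathcal E)^{-1}$. It therefore suffices to show that $\|(D_v\exp_x)^{-1}\|\le Ce^{Cr}$.

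We use an argument of Green~\cite{Green}. Let the sectional curvatures lie in $[-b^2,b^2]$. Let $J(t)$ be the normal Jacobi tensor along the unit speed geodesic in the direction $v$, written in a parallel frame, with $J(0)=0$ and $J'(0)=I$. There are no conjugate points, so the symmetric matrix $U=J'J^{-1}$ is defined for all $t>0$. The Jacobi equation gives $U'+U^2\le b^2I$. For a unit vector $w$, the function $u=w\cdot Uw$ thus satisfies $u'\le b^2-u^2$. If $u<-b$ at some time, then $u$ reaches $-\infty$ in finite time. Hence $U\ge-bI$, and $e^{bt}|J(t)w|$ is nondecreasing.

By Rauch comparison, $|J(t)w|\ge t/2$ on a fixed interval $[0,t_0]$. So $|J(t)w|\ge ce^{-bt}$ for $t\ge t_0$. Since $D_v\exp_x$ is isometric along $v$ and equals $J(r)/r$ on $v^\perp$, the bound follows.
\end{proof}

\subsection{Positivity for large $\lambda$: Proof of Theorem~\ref{thm:subset}\,i)}

By Lemma~\ref{lem:tame}, the next proposition gives both Theorem~\ref{thm:subset}\,i) and the implication c)$\Rightarrow$b) of Theorem~\ref{thm:main}.

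\begin{prop}\label{prop:pos}
For every profile and every tame set $X$, the kernel $k_\lambda$ is strictly PD on $X$ for all sufficiently large $\lambda$.
\end{prop}

\begin{proof}
\emph{Step 1: a single chart.} Let $p\in X$. The function $D_{p,p}$ and its gradient vanish on the diagonal. Taylor's formula therefore gives $D_{p,p}(x,y)=(x-y)\cdot G(x,y)(x-y)$, where $G$ is symmetric, $G(0,0)=I$, and the derivatives of $G$ are bounded uniformly in $p$.

Multiplying all distances by $1/\epsilon$ preserves tameness, only rescales $\lambda$, and replaces $G(x,y)$ by $G(\epsilon x,\epsilon y)$. Given $\eta>0$, we may thus assume that $r_0\ge10$ and that on $B_{10}\times B_{10}$
\begin{equation}\label{eq:A}
D_{p,p}(x,y)=|A(x,y)(x-y)|^2,\qquad A=G^{1/2},\qquad\|A-I\|_{C^N}\le\eta .
\end{equation}

Let $\mu$ be supported within distance $9$ of $p$, and write $\|\mu\|_{\lambda,p}$ for its norm in the normal chart at $p$. Let $\beta$ be a cutoff equal to $1$ on $B_9$ and supported in $B_{10}$. By \eqref{eq:amp} and Lemma~\ref{lem:amp}\,i), applied to the amplitude $\beta(x)\beta(y)(\sigma_{A(x,y)}-\sigma)$,
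\[
\Big|k_\lambda(\mu,\mu)-\int\sigma(\xi)|\hat\mu(\lambda\xi)|^2d\xi\Big|\le C\eta\|\mu\|_{\lambda,p}^2 .
\]
Here $C$ depends only on $n$ and $\varphi$. Fix $\eta$ small. Then \eqref{eq:symbol} gives
\begin{equation}\label{eq:local}
c\|\mu\|_{\lambda,p}^2\le k_\lambda(\mu,\mu)\le C\|\mu\|_{\lambda,p}^2\qquad(\lambda\ge1,\ p\in X).
\end{equation}

\emph{Step 2: localization.} Choose a maximal $1$-separated set $\{p_i\}\subset X$. Put $\theta_i=\theta(d(\cdot,p_i)^2)$, where $\theta$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[4,\infty)$. Put $\chi_i=\theta_i\,F(\sum_l\theta_l^2)$, where $F$ is smooth and $F(t)=t^{-1/2}$ for $t\ge1$. Then $\sum\chi_i^2=1$ on $X$. By (T1) and (T2), only boundedly many $\chi_l$ are nonzero on the ball $B_{10}$ of the chart at $p_i$, and their derivatives of each order are uniformly bounded there.

Let $\omega(x,y)=\frac12\sum_l(\chi_l(x)-\chi_l(y))^2$, so that $1=\sum_i\chi_i(x)\chi_i(y)+\omega(x,y)$ on $X\times X$. For a measure $\mu$ supported in $X$, put $\mu_i=\chi_i\mu$ and $e_i=k_\lambda(\mu_i,\mu_i)$. By \eqref{eq:local}, $e_i>0$ unless $\mu_i=0$. Since $\mu=\sum\chi_i\mu_i$,
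\begin{equation}\label{eq:ims}
k_\lambda(\mu,\mu)=\sum_ie_i+\sum_{i,j}K_{ij}(\mu_i,\mu_j),\qquad K_{ij}(x,y)=\chi_i(x)\chi_j(y)\,\omega(x,y)\,k_\lambda(x,y).
\end{equation}

\emph{Step 3: nearby pairs.} Suppose that $d(p_i,p_j)\le6$, and work in the chart at $p_i$. As $\omega$ vanishes on the diagonal, $\omega=\sum_{l=1}^n(x_l-y_l)\omega_l$ with $\omega_l$ bounded in $C^N$. Integrating by parts in \eqref{eq:amp} shows that $K_{ij}$ has the amplitude
\[
\frac{\sqrt{-1}}{\lambda}\,\chi_i(x)\chi_j(y)\sum_l\omega_l(x,y)\,\partial_{\xi_l}\sigma_{A(x,y)}(\xi).
\]
Both $\mu_i$ and $\mu_j$ are supported within distance $8$ of $p_i$. So Lemma~\ref{lem:amp}\,i) and \eqref{eq:local} give $|K_{ij}(\mu_i,\mu_j)|\le C\lambda^{-1}\sqrt{e_ie_j}$.

\emph{Step 4: distant pairs.} Suppose that $r=d(p_i,p_j)>6$. Use the chart at $p_i$ for $x$ and the chart at $p_j$ for $y$. On the support of $K_{ij}$ we have $d(x,y)\ge r-4\ge r/3$. By (T1) and \eqref{eq:decay}, $\|K_{ij}\|_{C^N}\le C\lambda^Ne^{(C-\lambda/6)r}$. Lemma~\ref{lem:amp}\,ii) and \eqref{eq:local} give
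\[
|K_{ij}(\mu_i,\mu_j)|\le C\lambda^{N+n}e^{(C-\lambda/6)r}\sqrt{e_ie_j}.
\]

\emph{Step 5: summation.} We have shown that $|K_{ij}(\mu_i,\mu_j)|\le t_{ij}\sqrt{e_ie_j}$ with $t_{ij}=t_{ji}$. By (T2), $\sum_jt_{ij}\le C/\lambda$ for all $i$ once $\lambda$ is large. Using $2\sqrt{e_ie_j}\le e_i+e_j$ in \eqref{eq:ims}, we obtain
\[
k_\lambda(\mu,\mu)\ge(1-C/\lambda)\sum_ie_i .
\]
For large $\lambda$ this is positive for every $\mu\ne0$.
\end{proof}

\subsection{The cut locus: Proof of Theorems~\ref{thm:subset}\,ii) and~\ref{thm:main}}

We use three known facts. Fix $x\in M$ and put $f=d(x,\cdot)$. For $z\neq x$, let $W_z$ be the set of unit covectors dual to the final velocities of the shortest geodesics from $x$ to $z$. Let $Z$ be the set of $z$ for which $W_z$ has more than one element.
\begin{itemize}
\item[(F1)] $Z$ is dense in the cut locus of $x$~\cite{Bishop}.
\item[(F2)] In a small chart away from $x$, the function $f(z)-C|z|^2$ is concave for some $C$. The superdifferential of $f$ at $z$ is the convex hull of the compact set $W_z$, which depends upper semicontinuously on $z$~\cite{MM}.
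\item[(F3)] If $\Theta\in L^1(\R^n)$ and $n\ge2$, then $r^{-1}\int_{z+B_r}|\Theta|\to0$ as $r\to0$, for all $z$ outside a set of one-dimensional Hausdorff measure zero~\cite[\S2.4.3]{EG}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:subset}\,ii)]
Suppose that $k_\lambda$ is PD on $X$, and rescale the metric so that $\lambda=1$. By (F1), there are $x\in X$ and an interior point $y$ of $X$ with $y\in Z$. We work in normal coordinates on a small ball $\Omega\subset X\setminus\{x\}$ centred at $y=0$.

\emph{Step 1: positive definiteness forces regularity.} On $\Omega\times\Omega$ the distance has the form $|A(z,z')(z-z')|$, with $A$ smooth and near $I$, as in \eqref{eq:A}. By Cauchy--Schwarz and Lemma~\ref{lem:amp}\,i), every measure $\mu$ supported in $\Omega$ satisfies
\[
\Big(\int\varphi(f)\,d\mu\Big)^2\le k_1(x,x)\,k_1(\mu,\mu)\le C\|\mu\|_1^2 .
\]
By duality, $\varphi(f)$ agrees on $\Omega$ with a function $u\in H^s(\R^n)\subset H^{(n+1)/2}(\R^n)$.

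\emph{Step 2: $Z\cap\Omega$ has length zero.} Let $j=\lfloor(n+1)/2\rfloor$, and define $\Theta\in L^1(\R^n)$ by
\[
\Theta(z)=|\nabla^ju(z)|^2\quad(n\text{ odd}),\qquad\Theta(z)=\int\frac{|\nabla^ju(z)-\nabla^ju(z')|^2}{|z-z'|^{n+1}}\,dz'\quad(n\text{ even}).
\]
Take a point $z\in\Omega$ at which the limit in (F3) is zero, and put $u_r(v)=(u(z+rv)-u(z))/r$. By scaling, the squared $H^{(n+1)/2}$ seminorm of $u_r$ on $B_1$ is at most $r^{-1}\int_{z+B_r}\Theta$, which tends to zero. Hence $\nabla^{j+1}u_r\to0$ as distributions in the interior of $B_1$.

On the other hand, (F2) shows that $u_r$ converges uniformly to $\varphi'(f(z))\min_{w\in W_z}w\cdot v$. This limit is therefore a polynomial in $v$. It is positively homogeneous of degree one, so it is linear. As $\varphi'\ne0$, the set $W_z$ has one element. Thus $Z\cap\Omega$ has one-dimensional measure zero, and almost every small sphere $\{|z|=r\}$ misses $Z$.

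\emph{Step 3: $W_0$ is the whole unit sphere.} Suppose not. Join the midpoint of two elements of $W_0$ to a unit vector outside $W_0$. This segment leaves the convex hull of $W_0$ at a boundary point $p$ with $|p|<1$. Choose a unit vector $e$ with $w\cdot e\le p\cdot e$ for all $w\in W_0$.

If the sphere of radius $r$ misses $Z$, then $F_r(v)=p-\nabla f(rv)$ is continuous on the unit sphere. As $r\to0$, the distance from $\nabla f(rv)$ to $W_0$ tends to zero uniformly in $v$. Together with the concavity in (F2), this gives
\[
|F_r(v)|\ge\tfrac12(1-|p|),\qquad F_r(v)\cdot e\ge-o(1),\qquad F_r(v)\cdot v\ge-Cr .
\]
For small $r$, the vector $F_r(v)/|F_r(v)|$ never equals $-v$. So $F_r/|F_r|$ is homotopic to the identity and is surjective. But it omits $-e$, a contradiction.

Every geodesic from $y$ is thus a shortest path until it reaches $x$ at time $d(x,y)$. So $\exp_y$ identifies $M$ with a closed ball whose boundary is collapsed to a point. This is a sphere, contrary to assumption.
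\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:pos} and Lemma~\ref{lem:tame} give c)$\Rightarrow$b), and b)$\Rightarrow$a) is trivial. Theorem~\ref{thm:subset}\,ii) with $X=M$ gives a)$\Rightarrow$c).
\end{proof}

\subsection{Positive definite matrices: Proof of Theorem~\ref{thm:spd}}\label{sec:spd}

We first recall from~\cite{ZLi} why validity persists as $\lambda$ increases. Each of the two cones is a metric product $\R\times Y$, where $Y$ consists of the matrices of determinant one. By \eqref{eq:matern}, the Fourier transform of $k_\lambda$ along $\R$ at frequency $\tau$ is a positive multiple of
\[
\int_0^\infty t^{\nu-1/2}e^{-(\lambda^2+\tau^2)t-d_Y^2/4t}\,dt .
\]
By Bochner's theorem, $k_\lambda$ is PD if and only if all these kernels are PD on $Y$. This family shrinks as $\lambda$ grows.

For $P,Q\in Herm_m^+$, let $x\in\R^m$ list the logarithms of the eigenvalues of $P^{-1}Q$, so that $d(P,Q)=|x|$. Put $\rho=(\frac{m-1}2,\frac{m-3}2,\dots,\frac{1-m}2)$, so that $|\rho|^2=m(m^2-1)/12$, and
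\[
V(\xi)=\prod_{j<l}(\xi_j-\xi_l),\qquad\Delta(x)=\prod_{j<l}2\sinh\frac{x_j-x_l}2=\sum_{w\in S_m}\sgn(w)e^{w\rho\cdot x}.
\]
For $\xi\in\R^m$, the spherical function
\[
\phi_\xi(P,Q)=\frac{V(\rho)}{V(i\xi)\,\Delta(x)}\sum_{w\in S_m}\sgn(w)e^{iw\xi\cdot x}
\]
is a PD kernel of modulus at most one~\cite[Ch.~IV]{Hel}. We use Godement's criterion in the following form (see~\cite{DMOS}). \emph{If $W$ is real, continuous, integrable and invariant under permutations, then $\int\phi_\xi W(\xi)\,d\xi$ is PD if and only if $W\ge0$.} For necessity, test against a compactly supported, unitarily invariant function $h$. This gives $\int|\hat h|^2W\ge0$, and the spherical transforms $\hat h$ are uniformly dense among symmetric continuous functions vanishing at infinity.

\begin{lem}\label{lem:crit}
Let $T$ have the gamma distribution of shape $s=m^2/2+\nu$ and scale $1$. With $\sinc\theta=\sin\theta/\theta$, put
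\[
\Pi_u(t)=\prod_{j<l}\sinc\big(t(u_j-u_l)\big),\qquad\Psi(u)=\mathbb E\,\Pi_u(T)\qquad(u\in\R^m).
\]
Let $\lambda>|\rho|$ and $\kappa=(\lambda^2-|\rho|^2)^{1/2}$. The Mat\'ern kernel $k_\lambda$ is PD on $Herm_m^+$ if and only if $\Psi(u)\ge0$ for all $|u|\le1/(2\kappa)$.
\end{lem}

\begin{proof}
Apply Euclidean Fourier inversion to each term $e^{w\rho\cdot x-|x|^2/4t}$. This gives
\[
\Delta(x)e^{-|x|^2/4t}=(t/\pi)^{m/2}\int e^{t(|\rho|^2-|\xi|^2)}\Delta(-2it\xi)\,e^{i\xi\cdot x}\,d\xi .
\]
The factor $\Delta(-2it\xi)=\prod_{j<l}(-2i)\sin(t(\xi_j-\xi_l))$ is antisymmetric in $\xi$. We may therefore antisymmetrize $e^{i\xi\cdot x}$ and divide by $\Delta(x)$:
\begin{equation}\label{eq:gauss}
e^{-d^2/4t}=c_m\,t^{m^2/2}\int e^{t(|\rho|^2-|\xi|^2)}\,\Pi_\xi(t)\,\phi_\xi\,V(\xi)^2d\xi,\qquad c_m>0 .
\end{equation}
Now integrate against $t^{\nu-1}e^{-\lambda^2t}dt$. The double integral converges absolutely because $2s>m^2$, and we find
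\[
k_\lambda=c\int\Psi\Big(\frac{\xi}{\kappa^2+|\xi|^2}\Big)\,\phi_\xi\,\frac{V(\xi)^2}{(\kappa^2+|\xi|^2)^s}\,d\xi .
\]
The argument of $\Psi$ ranges over the closed ball of radius $1/(2\kappa)$. Godement's criterion finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spd}]
i) The hypothesis says that $s\le2\sqrt2\,\kappa$. For $|u|\le1/(2\kappa)$ we then have $s|u_j-u_l|\le\sqrt2\,s|u|\le2$. The function $\sinc$ decreases on $[0,\pi]$, and beyond $\pi$ its modulus is at most $1/\pi<\sinc2$. Comparing factor by factor,
\[
\Pi_u(t)\ge\Pi_u(s)>0\quad(t\le s),\qquad|\Pi_u(t)|\le\Pi_u(s)\quad(t\ge s).
\]
The median of $T$ is less than its mean $s$~\cite{CR}. Hence $\Psi(u)\ge0$, and Lemma~\ref{lem:crit} applies. The real case follows by restriction.

ii) For $m\ge4$ and $\nu=1/2$, the right side of the inequality in i) is at most $m^4\big(\frac1{48}+\frac1{32}(\frac{17}{16})^2\big)<m^4/16$. The case $m=3$ is computed in Sec.~\ref{sec:example}.

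iii) Take $\nu=1/2$ and let $r_m=\inf\{|u|:\Psi(u)<0\}$. We claim that $s\,r_m\to\pi/\sqrt2$. Fix $0<\epsilon<1/4$, and let constants depend on $\epsilon$. By Chernoff's bound, the event $|T-s|\le\epsilon s/2$ fails with probability at most $2e^{-cm^2}$.

Suppose that $s|u|\le(1-\epsilon)\pi/\sqrt2$. On this event, every $\theta=T(u_j-u_l)$ satisfies $|\theta|\le(1-\epsilon/2)\pi$, and so $\sinc\theta\ge e^{-C\theta^2}$. Since $\sum_{j<l}(u_j-u_l)^2\le m|u|^2$, we get $\Pi_u(T)\ge e^{-Cm}$. As $|\Pi_u|\le1$ everywhere, $\Psi(u)>0$ for all such $u$ once $m$ is large.

Now take $u=\frac{(1+\epsilon)\pi}{2s}(1,-1,0,\dots,0)$, so that $s|u|=(1+\epsilon)\pi/\sqrt2$. Then
\[
\Pi_u(T)=\sinc(\theta)\,\sinc(\theta/2)^{2m-4},\qquad\theta=(1+\epsilon)\pi T/s .
\]
On the same event, $\theta$ lies in a fixed compact subinterval of $(\pi,2\pi)$, so $\Pi_u(T)\le-e^{-Cm}$. Hence $\Psi(u)<0$ for large $m$, which proves the claim.

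When $r_m<\infty$, Lemma~\ref{lem:crit} and the persistence of validity give the exact value
\[
\lambda_m^\C=\Big(|\rho|^2+\frac1{4r_m^2}\Big)^{1/2}.
\]
Since $|\rho|^2=O(m^3)$, this is asymptotic to $s/(\sqrt2\,\pi)\sim m^2/(2\sqrt2\,\pi)$.

Finally, regarding a complex matrix as a real matrix of twice the order doubles the multiplicity of each eigenvalue. This embeds $Herm^+_{\lfloor m/2\rfloor}$ in $Sym_m^+$, after padding by a diagonal entry $1$ if necessary, and multiplies distances by $\sqrt2$. Hence $\sqrt2\,\lambda_m^\R\ge\lambda_{\lfloor m/2\rfloor}^\C$, which gives the last bound.
\end{proof}

\begin{rem}
The range $1\le q<2$ in Theorem~\ref{thm:main} cannot be enlarged. The weight in \eqref{eq:gauss} changes sign, so the Gaussian kernel is never PD on $Herm_2^+$, as observed in~\cite{DMOS}. Exponents $q>2$ already fail on a line. For $q<1$, consider $Sym_3^+$. A continuous PD function of distance that vanishes at infinity restricts to a matrix coefficient of an $SO(3)$-fixed vector, in a unitary representation of $SL_3(\R)$ without invariant vectors. Such coefficients decay exponentially~\cite[Ch.~V]{HT}. This excludes $q<1$ at every bandwidth, and likewise the rational quadratic kernel.
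\end{rem}

\subsection{All bandwidths: Proof of Theorem~\ref{thm:germ}}

Let $g_R$ be the hyperbolic metric of curvature $-R^{-2}$ in the Klein model on $\{|x|<R\}$:
\[
g_R=\frac{|dx|^2}{1-|x|^2/R^2}+\frac{(x\cdot dx)^2}{R^2(1-|x|^2/R^2)^2}.
\]
Its geodesics are straight chords. On $B_1$ it differs from the Euclidean metric by $O(R^{-2})$. We show that its distance stays CND under perturbations of the much larger size $R^{-1}$.

\begin{prop}\label{prop:hyp}
There are $J\in\mathbb N$ and $\eta>0$, depending only on $n$, with the following property. Let $R\ge2$, and let $h$ be a smooth symmetric $2$-tensor supported in $B_1$ with $\delta:=\|h\|_{C^J}\le\eta/R$. Then the distance of $g_R+h$ is CND.
\end{prop}

\begin{proof}
Constants depend only on $n$. The phrase ``with derivatives'' refers to all derivatives up to a fixed order depending on $n$, and this order determines $J$. Let $\mu$ be a measure of total mass zero on $\{|x|<R\}$, and put $\|\mu\|_*^2=\int|\xi|^{-n-1}|\hat\mu(\xi)|^2d\xi$. Let $d_0$ be the distance of $g_R$, and let $d_0+E$ be that of $g_R+h$. We prove that
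\begin{equation}\label{eq:goal}
-d_0(\mu,\mu)\ge c\|\mu\|_*^2,\qquad|E(\mu,\mu)|\le C\eta\|\mu\|_*^2 .
\end{equation}
For small $\eta$ this implies the proposition.

\emph{Step 1: the hyperbolic distance.} By Crofton's formula~\cite{Sant}, $d_0(x,y)$ is the invariant measure of the set of hyperplanes $\{z\cdot e=t\}$ that separate $x$ from $y$. In the Klein model this measure is $c_n(1-t^2/R^2)^{-(n+1)/2}dt\,de$, which is at least $c_n\,dt\,de$. Therefore
\[
-d_0(\mu,\mu)\ge2c_n\int_{\mathbb S^{n-1}}\int_\R\big(\mu\{z\cdot e>t\}\big)^2dt\,de=c\|\mu\|_*^2,
\]
by Plancherel's theorem in $t$.

\emph{Step 2: a formula for $E$.} Take a smooth dyadic partition of unity $\psi_a$, $a=1,2,4,\dots$. Here $\psi_1$ is supported in $B_2$, each other $\psi_a$ is supported in $\{a/2\le|x|\le2a\}$, and $|\partial^\alpha\psi_a|\le C_\alpha a^{-|\alpha|}$. By symmetry it suffices to estimate $E_{ab}=\psi_a(x)\psi_b(y)E(x,y)$ for $a\le b\le2R$.

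For $0\le\tau\le1$, let $g^\tau=g_R+\tau h$, and let $\Gamma$ be the difference between the Levi-Civita connections of $g^\tau$ and $g_R$. It is supported in $B_1$ and is $O(\delta)$ with derivatives. Since the geodesics of $g_R$ are straight, those of $g^\tau$ are, up to parametrization, the solutions of
\[
\ddot\gamma=-\Gamma_\gamma(\dot\gamma,\dot\gamma).
\]
This equation makes sense on all of $\R^n$. A solution is straight outside $B_1$, and its velocity changes by a relative amount $O(\delta)$ while it crosses $B_1$. For the solution with $\gamma(0)=y$ and $\dot\gamma(0)=z-y$, put
\[
\zeta(y,z)=\gamma(1)-z,\qquad I(y,z)=\frac12\int_0^1\frac{h(\dot\gamma,\dot\gamma)}{|\dot\gamma|_{g^\tau}}\,dt,
\]
where the integrand is zero outside $B_1$. Both vanish unless the segment $[y,z]$ meets $B_1$, and $|\zeta|\le C\delta(1+|z|)$.

Let $(x,y)$ lie in the support of $\psi_a(x)\psi_b(y)$. Steps 3 and 4 will show that $|\partial_z\zeta|\le C\eta$ for $|z-x|\le1$. By the contraction principle, the equation $z+\zeta(y,z)=x$ then has exactly one solution $z=z_\tau(x,y)$ in that ball, and it is smooth in $(\tau,x,y)$.

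If $|x|,|y|<R$, a shortest $g^\tau$-geodesic from $y$ to $x$ corresponds to some $z$. It stays in $B_R$, so the bound on $\zeta$, applied along $[y,z]$, forces $|z|<R+1$. Hence $|z-x|\le C\eta$ and $z=z_\tau(x,y)$. A geodesic is a critical point of length, so the derivative of the $g^\tau$-distance in $\tau$ is $I(y,z_\tau)$. Thus
\begin{equation}\label{eq:E}
E(x,y)=\int_0^1I\big(y,z_\tau(x,y)\big)\,d\tau .
\end{equation}
We use \eqref{eq:E} to extend $E_{ab}$ to $\R^n\times\R^n$.

\emph{Step 3: the pieces with $b\le2$.} Here $x,y\in B_4$. By smooth dependence of solutions on parameters, $\zeta=O(\delta)$ with derivatives. The velocity of the connecting solution is $x-y+O(\delta)$ with derivatives, and it vanishes when $x=y$. So it equals $Q(x,y,t,\tau)(x-y)$, where the matrix $Q$ differs from the identity by $O(\delta)$ with derivatives.

By \eqref{eq:E}, $E_{ab}(x,y)=H(x,y,x-y)$, where $H(x,y,v)$ is positively homogeneous of degree one in $v$ and is $O(\delta)$ with derivatives on $|v|=1$. Multiply $H$ by a cutoff in $v$ equal to one on $B_8$, and take the Fourier transform in $v$. A dyadic shell $|v|\asymp r$ contributes $O(\delta r^{n+1}\jb{r\xi}^{-n-2})$. Summing over $r$, the transform and its derivatives in $(x,y)$ are $O(\delta\jb\xi^{-n-1})$. Lemma~\ref{lem:amp}\,i), with $\lambda=1$ and $2s=n+1$, gives $|E_{ab}(\mu,\mu)|\le C\delta\|\mu\|_*^2$.

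\emph{Step 4: the pieces with $b\ge4$.} Put $\theta=b/a\ge1$. We need only consider $(y,z)$ near pairs whose segment meets $B_1$. For these pairs, $|y-z|\ge|y|-1\ge b/4$. Put
\[
e=\frac{z-y}{|z-y|},\qquad t=z\cdot e,\qquad w=z-te .
\]
After reparametrization, the solution agrees with the line $t'\mapsto w+t'e$ until it enters $B_1$. So $\zeta$ and $I$ are smooth functions of $(w,e,t)$. They vanish for $|w|\ge1$ and for $t\le-1$, and they are $O(\delta)$ with derivatives for $|t|\le2$. For $t\ge2$, $\zeta$ is affine in $t$ and $I$ is constant in $t$. Since $|t|\le|z|\le3a$, we conclude that $\zeta=O(\delta a)=O(\eta)$ and $I=O(\delta)$, with derivatives in $(w,e,t)$.

Now use the variables $(z,y/\theta)$. The vector $e$ is the normalization of $z/\theta-y/\theta$, which has length at least $a/4$. So its derivatives of order $j$ are $O(a^{-j})$. As $|z|\le3a$, all derivatives of positive order of $e$, $t$ and $w$ are bounded. The estimates for $\zeta$ and $I$ therefore hold in these variables too. By the implicit function theorem and \eqref{eq:E},
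\begin{equation}\label{eq:Eab}
|\partial_x^\alpha\partial_y^\beta E_{ab}|\le C\delta\,\theta^{-|\beta|}.
\end{equation}

The kernel $E_{ab}$ vanishes unless $[x,y]$ meets $B_1$, since otherwise $z_\tau=x$. For fixed $y$, this confines $x$ to a tube of radius $O(1)$ and length $O(a)$, which has volume $O(a)$. For fixed $x$, it confines $y$ to a cone of aperture $O(1/a)$ and length $O(b)$, which has volume $O(b^na^{1-n})=O(a\theta^n)$.

Let $K=(1-\Delta_x)^n(1-\theta^2\Delta_y)^nE_{ab}$, where $\Delta$ is now the Euclidean Laplacian. By \eqref{eq:Eab} and Schur's test, $K$ has operator norm at most $C\delta a\theta^{n/2}$ on $L^2(\R^n)$. By Plancherel's theorem,
\[
\|(1-\theta^2\Delta)^{-n}\mu\|_{L^2}\le C\theta^{-(n+1)/2}\|\mu\|_*,
\]
and the same holds with $1$ in place of $\theta$. Integration by parts now gives
\[
|E_{ab}(\mu,\mu)|\le C\delta\,a\,\theta^{-1/2}\|\mu\|_*^2 .
\]
The sum over dyadic $\theta\ge1$ and dyadic $a\le2R$ is at most $C\delta R\|\mu\|_*^2$. Together with Step 3, this proves \eqref{eq:goal}.
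\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:germ}]
Let $g$ be the given metric, and let $\tilde g$ be $R^2g$ written in its normal coordinates at $p$. As $R\to\infty$, both $\tilde g$ and $g_R$ differ from the Euclidean metric by $O(R^{-2})$ in $C^J(B_1)$. Let $\chi$ be a cutoff supported in $B_1$ and equal to one near $0$. For large $R$, Proposition~\ref{prop:hyp} applies to $h=\chi\cdot(\tilde g-g_R)$. By Schoenberg's theorem, the complete metric $R^{-2}(g_R+h)$ has the required properties.
\end{proof}

\section{Implications for data manifolds and related work}\label{sec:related}

Table~\ref{tab:spaces} lists consequences for common data spaces. Products of hyperbolic planes include the normal distributions with diagonal covariance under the Fisher metric. Cylinders and the rigid motions $SE(3)$ are not contractible, so they have a cut locus under every complete metric.

\begin{table}[h]
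\centering
\begin{tabular}{l|l|l}
\textbf{Space} & \textbf{Laplacian kernel is PD for} & \textbf{Reason}\\ \hline
$Sym_3^+$, affine-invariant metric & $\lambda\ge\sqrt2$ & Theorem~\ref{thm:spd}\\
$Sym_m^+$ and $Herm_m^+$, $m\ge3$ & $\lambda\ge m^2/4$ & Theorem~\ref{thm:spd}\\
Siegel spaces, products of hyperbolic spaces & all large $\lambda$ & Theorem~\ref{thm:main}\\
Universal covers of compact manifolds without conjugate points & all large $\lambda$ & Theorem~\ref{thm:main}\\
Hyperbolic space, slightly perturbed in a small ball & all $\lambda$ & Proposition~\ref{prop:hyp}\\
Cylinders and $SE(3)$, any complete metric & no $\lambda$ & Theorem~\ref{thm:main}\\
Tori and $SO(3)$, any metric & no $\lambda$ & Theorem~\ref{thm:subset}\\
Compact sets of diameter less than the injectivity radius & all large $\lambda$ & Theorem~\ref{thm:subset}
\end{tabular}
\caption{Guaranteed ranges of validity. The last row applies to concentrated data on Grassmannians and on planar shape spaces.}
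\label{tab:spaces}
\end{table}

\subsection{Relation to earlier work}

\paragraph{Positive definite matrices.} The closest result is that of Z.~Li~\cite{ZLi}. It shows that the valid Mat\'ern bandwidths on $Sym_m^+$ form a half-line or the empty set, that this set is nonempty for $m=2$, and that $\lambda_m^\R\ge(m-2)/(4\sqrt2)$. It leaves open whether the set is nonempty for $m\ge3$. Theorem~\ref{thm:spd} answers this for all $m$ and $\nu$, and replaces the linear lower bound by the true quadratic order. Our passage to Hermitian matrices extends Li's use of $\mathbb H^2\subset\mathbb H^3$. Spherical transforms were applied to geodesic kernels by Da Costa, Mostajeran, Ortega and Said~\cite{DMOS}, who used them to rule out Gaussian kernels. Formula \eqref{eq:gauss} is a computation of that known kind.

\paragraph{Magnitude.} The kernel $e^{-\lambda d}$ also defines the magnitude of a metric space, and Meckes~\cite{Meckes} related it to $H^{(n+1)/2}(\R^n)$. Gimperlein, Goffeng and Louca~\cite{GGL} treat it as an elliptic pseudodifferential operator with parameter on compact manifolds with boundary. They obtain coercivity for large $\lambda$ when $d^2$ is smooth, and they note that singularities at the cut locus can spoil the Sobolev mapping properties. For the Laplacian kernel, Theorem~\ref{thm:subset}\,i) is essentially theirs, and our proof shares their viewpoint. Theorem~\ref{thm:main} adds a single threshold for an entire manifold of possibly exponential growth, the other profiles, and the converse. The identity \eqref{eq:ims} is the IMS localization formula for Schr\"odinger operators~\cite{Simon}.

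\paragraph{Obstructions.} Short closed geodesics obstruct CND distances~\cite{HKM,Venet} and Gaussian kernels~\cite{SLi}. Theorem~\ref{thm:subset}\,ii) needs no closed geodesic and applies at each single bandwidth. Step 3 of its proof is a topological variant of the propagation of singularities theorem of Albano and Cannarsa~\cite{AC}.

\paragraph{CND distances.} Spheres, Euclidean spaces, and real and complex hyperbolic spaces have CND distances~\cite{FaHa}. Morozova and Chentsov~\cite{MC} obtained many further surfaces by integral geometry. In dimension at least three, we know of no earlier complete examples beyond these symmetric spaces. Proposition~\ref{prop:hyp} gives an infinite-dimensional family in every dimension.

\section{A worked example: diffusion tensors}\label{sec:example}

We report no numerical experiments. The first test case of~\cite{FLH}, the Laplacian kernel on $3\times3$ matrices, can be treated by hand.

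Take $m=3$ and $\nu=1/2$ in Lemma~\ref{lem:crit}, so that $s=5$ and $|\rho|=\sqrt2$. By symmetry and continuity, we may assume that $a=u_1-u_2$ and $b=u_2-u_3$ are positive. Then $\Psi(u)$ is a positive multiple of
\[
\int_0^\infty te^{-t}\sin(at)\sin(bt)\sin((a+b)t)\,dt=\frac14\big[F(2a)+F(2b)-F(2a+2b)\big],
\]
where
\[
F(c)=\int_0^\infty te^{-t}\sin(ct)\,dt=\frac{2c}{(1+c^2)^2}.
\]
Since $F(c)/c$ is decreasing on $(0,\infty)$, the function $F$ is subadditive there. Hence $\Psi\ge0$ on all of $\R^3$. The kernel is therefore PD for $\lambda>\sqrt2$, and by continuity for $\lambda=\sqrt2$. This completes the proof of Theorem~\ref{thm:spd}\,ii). In particular,
\[
\exp\!\big(-\lambda\|\log(P^{-1/2}QP^{-1/2})\|_F\big)
\]
is a valid kernel on all diffusion tensors for every $\lambda\ge\sqrt2$. The negative eigenvalue found in~\cite{FLH} rules out validity at all bandwidths, but it does not conflict with this range.

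\section{Discussion and open questions}\label{sec:discussion}

The flatness forced by the Gaussian kernel has no counterpart for kernels of finite smoothness, in two respects:
\begin{itemize}
\item exponential kernels with $1\le q<2$ and all Mat\'ern kernels are valid at short length scales on every manifold of bounded geometry without cut locus;
\item the Laplacian kernel can be valid at all length scales on a complete manifold with any prescribed local geometry.
\end{itemize}

The restriction to short length scales is a real cost in high dimension. By Theorem~\ref{thm:spd}, a valid Laplacian kernel on $m\times m$ matrices has correlation length $O(m^{-2})$.

Several cases are not settled here. The converse in Theorem~\ref{thm:subset} covers neither topological spheres nor $\nu<1/2$. The threshold in Theorem~\ref{thm:main} is not explicit. For real matrices, our asymptotic upper and lower bounds on $\lambda_m^\R$ differ by a factor $4\sqrt2$, and it would be useful to know the exact constant.

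\end{document}
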